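# A Short Proof That the Empirical Password Guessing Curve Is Accurate

Claude

*Autonomous unpublished manuscript*

## Abstract

The strength of a password distribution is often estimated by counting how many of $N$ sampled users chose one of the $G$ most frequent passwords. The main theorem of *Tighter Analysis of Password Guessing Curves with Applications to PINs* [1] justifies this practice. It says that, with high probability, the count is at most $(1+\alpha)N\lambda_G+G\delta\log N$, where $\lambda_G$ is the success rate of an optimal attacker with $G$ guesses. The original proof sorts passwords into dyadic buckets and analyzes common and rare passwords by different methods. We replace it with one application of Markov's inequality that treats all passwords alike. The proof is self-contained and recovers the stated constants. It also lets $\delta$ grow like $\alpha^{-1}$, rather than $\alpha^{-2}$, as $\alpha\to0$.

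## 1 Introduction

A defender who sets a lockout policy needs to know how often an attacker with $G$ guesses will succeed. For an attacker who knows the password distribution, the answer is the total probability $\lambda_G$ of the $G$ most likely passwords. The defender sees only $N$ samples. The natural estimate is $F_G/N$, where $F_G$ counts the samples covered by the $G$ most frequent passwords. This estimate is biased upward, because selecting by frequency favors passwords that happened to be oversampled. How large can the error be?

Theorem 6 of [1] answers this question. For $\alpha>0$ and $\delta\ge 8e/\alpha^2$, it gives an explicit bound on the probability that the inequality
$$F_G\le(1+\alpha)N\lambda_G+G\delta\log N$$
fails. The inequality follows once we know that no single password is heavily oversampled. The difficulty is that there may be infinitely many passwords, so a tail bound that is merely small for each one cannot be summed. The proof in [1] therefore splits the passwords at a probability threshold. Above it, the proof uses a Chernoff bound. Below it, the proof combines dyadic buckets, a balls-and-bins estimate, a geometric series and Stirling's formula.

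### 1.1 Our Contributions

Our main contribution is a short counting argument (Lemma 1). It bounds the chance that a password is oversampled by a quantity *proportional to that password's probability*. Since these probabilities sum to one, the union bound is immediate. The argument needs only linearity of expectation and Markov's inequality, and it does not partition the passwords.

The resulting failure probability has a simple form. To obtain the theorem at full strength, we check by arithmetic that it implies the longer expressions printed in [1] (Theorem 3). The main theorem then follows by summation (Theorem 4).

For completeness, Section 3 gives brief proofs of the two binomial confidence bounds of [1]. The proof of the main theorem, in Section 4, does not use them.

### 1.2 Related Work

**Guessing Curves.** Bonneau [4] used the empirical distribution to estimate guessing statistics of a large password corpus. Blocki and Liu [3] proved confidence bounds for $\lambda_G$, including an upper bound in terms of $F_G/N$. The theorem we reprove is due to [1], and we know of no other proof of it. We keep the reduction in [1] from the guessing curve to the oversampling of individual passwords. Section 3 is the classical argument for the Clopper–Pearson interval [5].

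**Counting Collisions.** Applying Markov's inequality to a falling factorial is a known way to obtain tail bounds; see Schmidt, Siegel and Srinivasan [7]. Schulte-Geers and Waggoner [8] count collisions to bound the maximum load of nonuniform bins, comparing every bin with the same threshold. Our threshold varies with the password. What we add is the observation that a single order of collision serves all passwords, and that one term of the resulting product gives a summable bound.

**Large Alphabets.** Kontorovich and Painsky [6] bound the largest deviation of an empirical frequency by summing central moments over a countable alphabet. Like us, they retain one factor of each symbol's probability to control the sum. Adibi and Krysta [2] analyze the largest empirical frequency, which is the case $G=1$, by dyadic grouping.

## 2 Background and Notation

Let $\mathcal P$ be a distribution on a finite or countable set of passwords, in which password $w$ has probability $p_w>0$. The dataset $D=(s_1,\dots,s_N)$ consists of $N\ge2$ independent samples from $\mathcal P$. All probabilities are over $D$. As in [1], $\log$ denotes the base 2 logarithm.

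Let $f_w$ be the number of occurrences of $w$ in $D$. For a set $S$ of passwords, write $f(S)=\sum_{w\in S}f_w$ and $p(S)=\sum_{w\in S}p_w$. Then $f(S)$ has the binomial distribution $\mathrm{Bin}(N,p(S))$.

**Attack Model.** An attacker with an integer budget $G\ge1$ guesses a set of at most $G$ passwords. The optimal success rate and the corresponding empirical count are
$$\lambda_G=\max_{|S|\le G}p(S),\qquad F_G=\max_{|S|\le G}f(S).$$
The count $F_G$ is written $F_G^{D,freq}$ in [1]. We fix a set $S^*$ attaining $\lambda_G$. Thus $F_G\ge f(S^*)$ and $f(S^*)\sim\mathrm{Bin}(N,\lambda_G)$.

## 3 Binomial Bounds on the Guessing Curve

Fix $\eta\in[0,1]$. Both proofs in this section use the fact that $\Pr[\mathrm{Bin}(N,p)\ge k]$ is nondecreasing in $p$. To see this, realize $\mathrm{Bin}(N,p)$ as the number of $N$ independent uniform points of $[0,1]$ that fall below $p$.

### 3.1 Upper Bound

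For $0\le k<N$, let $UB(k)$ be the least $p$ with $\Pr[\mathrm{Bin}(N,p)\le k]\le\eta$. Set $UB(N)=1$.

**Theorem 1** ([1, Theorem 2]). $\Pr[\lambda_G\le UB(F_G)]\ge1-\eta$.

*Proof.* Take the largest $k$ with $UB(k)<\lambda_G$. If there is none, the bound cannot fail. Otherwise $k<N$, and failure forces $f(S^*)\le F_G\le k$. Its probability is therefore at most
$$\Pr[\mathrm{Bin}(N,\lambda_G)\le k]\le\Pr[\mathrm{Bin}(N,UB(k))\le k]\le\eta.\qquad\square$$

### 3.2 Lower Bound

For $0<k\le N$, let $LB(k)$ be the greatest $p$ with $\Pr[\mathrm{Bin}(N,p)\ge k]\le\eta$. Set $LB(0)=0$.

**Theorem 2** ([1, Theorem 3]). *Let $S$ be the first $G$ guesses of a cracking model fixed in advance. Then $\Pr[\lambda_G\ge LB(f(S))]\ge1-\eta$.*

*Proof.* Take the smallest $k$ with $LB(k)>\lambda_G$. If there is none, the bound cannot fail. Otherwise $k>0$, and failure forces $f(S)\ge k$. Since $p(S)\le\lambda_G<LB(k)$, this has probability at most $\Pr[\mathrm{Bin}(N,LB(k))\ge k]\le\eta$. $\square$

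## 4 Analysis of the Empirical Distribution

Given $\alpha,t>0$, call a password $w$ *oversampled* if $f_w>(1+\alpha)Np_w+t$. Let $\mathtt{BAD}$ be the event that some password is oversampled. We first bound the probability of this event and then return to the guessing curve.

### 4.1 Ruling Out Oversampling

The idea is to count tuples of $m+1$ users who all chose $w$. Their expected number is at most $(Np_w)^{m+1}$, while oversampling produces a large multiple of $(Np_w)^m$ such tuples. The ratio contains exactly one factor of $p_w$, which is what the union bound needs.

**Lemma 1.** *For all real $\alpha,t>0$,*
$$\Pr[\mathtt{BAD}]\le\frac{2N}{t^2(1+\alpha)^{\lfloor t\rfloor}}.$$

*Proof.* Fix $w$, and put $m=\lfloor t\rfloor$ and $x=(1+\alpha)Np_w$. The number of ordered $(m+1)$-tuples of distinct positions of $D$ that all contain $w$ is
$$Y=f_w(f_w-1)\cdots(f_w-m).$$
There are at most $N^{m+1}$ candidate tuples, and each qualifies with probability $p_w^{m+1}$. Hence $\mathbb E[Y]\le(Np_w)^{m+1}$.

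If $w$ is oversampled, then $f_w>x+t$, so
$$Y\ \ge\ \prod_{i=0}^m\bigl(x+(t-i)\bigr)\ \ge\ x^m\sum_{i=0}^m(t-i)\ =\ x^m(m+1)\Bigl(t-\frac m2\Bigr)\ \ge\ \frac{x^mt^2}{2}.$$
The second inequality keeps only the $x^m$ term of the expanded product, all of whose terms are nonnegative. Markov's inequality now gives
$$\Pr[w\text{ is oversampled}]\le\frac{2(Np_w)^{m+1}}{t^2x^m}=\frac{2Np_w}{t^2(1+\alpha)^m}.$$
Sum over $w$ and use $\sum_wp_w=1$. $\square$

This completes the probabilistic argument. It remains to compare the bound with the expressions in [1], which are built from three terms:
$$A=\frac{\alpha^2}{4\log N}\,N^{1-\frac{2\log e}{1+\alpha/3}},\qquad A'=\frac1{\log N}\,N^{1-\frac{\alpha^2\log e}{2(1+\alpha/3)}},$$
$$B=\frac{1}{\sqrt{2\pi\delta N}\,\log N\,(1-2^{1-\delta\log N})}\cdot\frac{\alpha^2}{2N^{\delta-1}}.$$
Theorem 5 of [1] states the failure probability $A+B$, whereas Theorem 6 states $A'+B$. We prove both. We assume $\delta\log N>1$, which is exactly the condition for $B$ to be defined and positive. The remark at the end of Section 4.2 shows that this assumption is necessary.

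**Theorem 3.** *Let $\alpha>0$, $\delta\ge8e/\alpha^2$ and $t=\delta\log N>1$. Then $\Pr[\mathtt{BAD}]\le\min\{A,A'\}+B$.*

*Proof.* Put $q=\Pr[\mathtt{BAD}]$. Lemma 1 gives $q\le2Nt^{-2}(1+\alpha)^{1-t}$.

Suppose $\alpha\ge3.1$. Then $(1+\alpha)^{1-t}\le4^{1-t}=4N^{-2\delta}$ and $\alpha^4\delta\ge8e(3.1)^2>64\pi$. Therefore
$$q^2\le q\le\frac{8N^{1-2\delta}}{\delta^2\log^2N}\le\frac{\alpha^4N^{1-2\delta}}{8\pi\delta\log^2N}\le B^2.$$

Suppose $\alpha\le3.1$. Then $t\ge\delta>2$ and $(1+\alpha)/\delta\le4.1\alpha^2/(8e)\le\alpha^2/5$. Concavity gives $\log(1+\alpha)\ge2\alpha/3.1$, so $\delta\log(1+\alpha)\ge16e/(3.1)^2>4.5$. Therefore
$$q\le\frac2t\cdot\frac{1+\alpha}{\delta\log N}\,N^{1-\delta\log(1+\alpha)}\le\frac{\alpha^2N^{-3.5}}{5\log N}\le\frac{\alpha^2N^{-2.5}}{10\log N}.$$
The last expression is at most $\min\{A,A'\}$. Indeed, $\alpha^2/10\le\min\{\alpha^2/4,1\}$, and both exponents of $N$ exceed $-2.5$. The exponent in $A$ is at least $1-2\log e>-1.9$. The exponent in $A'$ decreases with $\alpha$ and exceeds $-2.42$ at $\alpha=3.1$. $\square$

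### 4.2 From Individual Passwords to the Guessing Curve

If no password is oversampled, we control every set of guesses at once, including a set chosen after seeing the data. This gives Theorem 6 of [1], simultaneously for all budgets.

**Theorem 4 (Main Theorem).** *Let $\alpha>0$ and $\delta\ge8e/\alpha^2$, with $\delta\log N>1$. Then*
$$\Pr\bigl[F_G\le(1+\alpha)N\lambda_G+G\delta\log N\ \text{ for all }G\ge1\bigr]\ge1-\min\{A,A'\}-B.$$

*Proof.* Put $t=\delta\log N$. Outside $\mathtt{BAD}$, every set $S$ of at most $G$ passwords satisfies
$$f(S)\le(1+\alpha)Np(S)+|S|t\le(1+\alpha)N\lambda_G+Gt.$$
Maximize over $S$ and apply Theorem 3. $\square$

**Discussion.** Using Lemma 1 directly in the last proof gives better parameters. For any $\eta\in(0,1)$, with probability at least $1-\eta$,
$$F_G\le(1+\alpha)N\lambda_G+G\left\lceil\frac{\log(2N/\eta)}{\log(1+\alpha)}\right\rceil\quad\text{for all }G.$$
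For $\alpha\le1$ and $\eta=N^{-c}$ with $c>0$ fixed, the additive term is $O(\alpha^{-1}G\log N)$. In [1] it is of order $\alpha^{-2}G\log N$.

In the other direction, $F_G\ge f(S^*)$ and Chebyshev's inequality give $F_G/N\ge\lambda_G-\varepsilon$, except with probability at most $1/(4N\varepsilon^2)$. So for fixed $\alpha,\varepsilon>0$ and $G=o(N/\log N)$, with probability tending to one,
$$\lambda_G-\varepsilon\le F_G/N\le(1+\alpha)\lambda_G+o(1).$$
This is the conclusion that [1] draws about the empirical guessing curve.

**Remark on the Parameter Range.** The condition $\delta\log N>1$ is not stated in [1], and it holds automatically when $\alpha<\sqrt{8e}$. Theorem 6 of [1] cannot hold without it. At $t=\delta\log N=1$, the term $B$ is undefined. For $t<1$ we have $\alpha>\sqrt{8e}$, so $A'<1$, while
$$-B=\frac{\alpha^2\sqrt{\delta N}}{\sqrt{8\pi}\;t\,(2-2^t)}\ge\alpha\sqrt{e/\pi}>1.$$
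The stated failure probability $A'+B$ would then be negative. Theorem 4 thus covers every choice of parameters for which the original statement is true.

## 5 Conclusion

The accuracy of the empirical guessing curve follows from a single collision count. The count bounds each password's chance of being oversampled in proportion to its probability, so common and rare passwords need no separate treatment. This proves the main theorem of [1] with its stated constants and improves its dependence on $\alpha$.
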